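\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newenvironment{myproof}{\par\noindent\textbf{Proof.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmax}{argmax}

\title{\LARGE \bf A Short Convergence Proof for Distributed Fictitious Play\\ with a Bounded Common Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Arefizadeh and Eksin that, in a finite game with a common objective, the empirical frequencies of distributed fictitious play approach the set of Nash equilibria. As in their work, the time-varying network is connected over bounded intervals, the averaging weights are row stochastic and bounded below on active links, and the beliefs about the environment converge to a common limit in total variation, at no prescribed rate. We take the objective to be bounded or, more generally, the expected payoffs to converge. Their statement leaves such a condition implicit, and an example shows that one is needed. The proof stays in discrete time and invokes no products of stochastic matrices, differential inclusions, or Sard's theorem. It also sharpens their bound on the error in the agents' frequency estimates from $O(\log t/t)$ to $O(1/t)$.
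\end{abstract}

\section{Introduction}

A team of networked agents with a common objective faces two kinds of uncertainty. No agent knows the state of the environment, and no agent sees what all the others do. Fictitious play (FP) \cite{Brown,MS} asks each agent to best respond to the empirical frequencies of the others' past actions. Its distributed versions \cite{SKX,ER} replace these frequencies by estimates passed between neighbors. The main theorem of Arefizadeh and Eksin \cite[Theorem 1]{AE} states that the frequencies still approach the set of Nash equilibria (NE) when the network varies with time, provided it is connected over bounded intervals and the beliefs about the environment converge to a common limit.

Here we give a simpler proof of this theorem. The argument in \cite{AE} bounds the estimation error through four lemmas on products of stochastic matrices, and refers to \cite{ER} for convergence to NE. The delicate point is that the beliefs may converge arbitrarily slowly, so the losses from inexact best responses need not be summable. The preprint version of \cite{ER} avoids this by assuming the rate $O(\log t/t)$, and the discrete-time analysis in \cite{AAE} has fixed payoffs.

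The shortest earlier route we know of that needs no rate goes through the convergence of weakened FP, due to Leslie and Collins \cite[Corollary 5]{LC}. Swenson, Kar, Xavier and Leslie \cite{SKXL} completed its proof and applied it to distributed algorithms. That route compares approximate best responses with perturbations of the best response map \cite[Lemma 4.2]{SKXL}, and interpolates the iterates to a perturbed solution of a differential inclusion. It then uses the theory of Bena\"im, Hofbauer and Sorin \cite{BHS}: the limit set is internally chain transitive, and such sets are located by a Lyapunov function and Sard's theorem.

We work instead with three scalar sequences. The largest estimation error contracts over each block of rounds, up to a term of order $1/t$ (Proposition \ref{prop}). The expected objective converges, because a level that it crosses downward infinitely often must be an equilibrium payoff, and there are only countably many of those (Lemma \ref{lem_values}). The total gain from deviating then vanishes, because it changes slowly and drives the objective upward. This proves the theorem for bounded objectives, and for any objective whose expectations converge (Theorem \ref{thm}). Section \ref{sec_example} shows that the statement is false without some such condition.

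The individual devices have precedents. The growing set of agents in Proposition \ref{prop} is standard in consensus \cite{Tsitsiklis,NO}. The expansion of the objective along FP is from Monderer and Shapley \cite{MS}. Level-crossing arguments go back at least to Nurminskii \cite{Nurminskii}, and ours is a discrete counterpart of the Lyapunov argument in \cite{BHS}. The last step is familiar from gradient methods with errors \cite{BT}. Lemma \ref{lem_values} does the job of Sard's theorem, and its proof adapts the classical argument for generic smoothness in characteristic zero \cite[Sec.~III.10]{Hartshorne}. Our contribution is to combine these into a direct proof. No result from the cited works is assumed.

\section{Networked Agents in an Uncertain Environment}

We use the model of \cite{AE}. Each agent $i\in\N=\{1,\dots,n\}$ has a finite action set $A_i$, and $A:=\prod_i A_i$. The common objective $u(a,\theta)$ depends on the profile $a\in A$ and, measurably, on a state $\theta\in\Theta$. We write $\Delta(X)$ for the probability distributions on $X$, and identify an action $a_i$ with the point mass $\Psi(a_i)\in\Delta(A_i)$. For a mixed profile $\sigma\in\Sigma:=\prod_i\Delta(A_i)$ and a belief $\nu\in\Delta(\Theta)$, the expected objective is
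\begin{equation}\label{eq_u}
u(\sigma;\nu):=\sum_{a\in A}\Big(\int_\Theta u(a,\theta)\,d\nu\Big)\prod_{i\in\N}\sigma_i(a_i).
\end{equation}
Throughout, $\|\cdot\|$ is the maximum norm.

At time $t\ge1$, agent $i$ holds a belief $\mu_i(t)\in\Delta(\Theta)$ and an estimate $v^i_j(t)\in\Delta(A_j)$ of the play of each agent $j$. Breaking ties arbitrarily, it selects
\begin{equation}\label{eq_br}
a_i(t)\in\argmax_{a_i\in A_i}\,u\big(a_i,v^i_{-i}(t);\mu_i(t)\big).
\end{equation}

\subsection{Communication}

The links available at time $t$ form a symmetric edge set $\E(t)$, in which agent $i$ has neighbors $\N(i,t)$. Let $\E(\infty)$ be the set of edges that are available infinitely often.

\begin{assumption}\label{as_conn}
The edges in $\E(\infty)$ form a connected graph on $\N$.
\end{assumption}

\begin{assumption}\label{as_T}
For some integer $T\ge1$, each edge of $\E(\infty)$ is available at least once in any $T$ consecutive rounds.
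\end{assumption}

\subsection{Frequency and Belief Updates}

The empirical frequencies $f(t)=(f_i(t))_{i\in\N}\in\Sigma$ obey
\begin{equation}\label{eq_f}
f_i(t+1)=f_i(t)+\frac1t\big(\Psi(a_i(t))-f_i(t)\big),
\end{equation}
so $\|f(t+1)-f(t)\|\le1/t$. Agent $j$ knows its own frequency, that is, $v^j_j(t)=f_j(t)$. Every agent $i\ne j$ averages:
\begin{equation}\label{eq_v}
v^i_j(t+1)=\sum_{k\in\N}w^i_{j,k}(t)\,v^k_j(t).
\end{equation}

\begin{assumption}\label{as_w}
There is $\eta\in(0,1)$ such that, for all $t$ and $i\ne j$, the weight $w^i_{j,k}(t)$ is at least $\eta$ for $k\in\N(i,t)\cup\{i\}$ and zero for all other $k$, and $\sum_k w^i_{j,k}(t)=1$.
\end{assumption}

The beliefs about the state may come from any process with the following property.

\begin{assumption}\label{as_mu}
There is $\mu\in\Delta(\Theta)$ such that $\mu_i(t)\to\mu$ in total variation for every $i\in\N$.
\end{assumption}

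Expectations of a bounded function converge under convergence in total variation. Hence, for bounded $u$, Assumption \ref{as_mu} gives
\begin{equation}\label{eq_payoffs}
u(a;\mu_i(t))\to u(a;\mu)\quad\text{for all }a\in A,\ i\in\N.
\end{equation}
This is the only fact about the beliefs that we use.

\subsection{The Distributed Fictitious Play (D-FP) Algorithm}

\begin{algorithm}[D-FP \cite{AE}]\label{alg}\normalfont
Start from any $f(1)\in\Sigma$ and any $v^i_j(1)\in\Delta(A_j)$, $i\ne j$. In round $t\ge1$, every agent

\noindent(i) plays an action satisfying \eqref{eq_br};

\noindent(ii) updates its frequency by \eqref{eq_f};

\noindent(iii) exchanges estimates with its neighbors and applies \eqref{eq_v};

\noindent(iv) revises its belief about the state.
\end{algorithm}

In step (iii), agent $j$ may send the new value $f_j(t+1)$ in place of $v^j_j(t)=f_j(t)$. Both conventions appear in \cite{AE}, and the proof below covers both.

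\section{Convergence}

We first show that the estimates track the empirical frequencies, whatever actions are played (Proposition \ref{prop}). We then deduce convergence to the set of NE (Theorem \ref{thm}).

\subsection{Preliminaries: The Limiting Game}

Let $\Gamma(\mu)$ be the game in which every agent has payoff $U(\sigma):=u(\sigma;\mu)$. The total gain from unilateral deviations is
\begin{equation*}
g(\sigma):=\sum_{i\in\N}\Big(\max_{a_i\in A_i}U(a_i,\sigma_{-i})-U(\sigma)\Big).
\end{equation*}
Each summand is nonnegative, so the set of NE of $\Gamma(\mu)$ is
\begin{equation*}
K(\mu)=\{\sigma\in\Sigma: g(\sigma)=0\}.
\end{equation*}
Since $U$ is multilinear, $U$ and $g$ are bounded and Lipschitz on the compact set $\Sigma$. We need one more fact: the set $U(K(\mu))$ of equilibrium payoffs is at most countable. This is Lemma \ref{lem_values}, proved in the Appendix.

\subsection{Convergence of the Estimates}

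\begin{proposition}\label{prop}
Let Assumptions \ref{as_conn}--\ref{as_w} hold, and put $B:=nT$. Then, for all $i,j\in\N$ and $t\ge1$,
\begin{equation*}
\|v^i_j(t)-f_j(t)\|\le\frac{2B}{\eta^B\,t}.
\end{equation*}
\end{proposition}

\begin{myproof}
Fix $j$. Let $e_i(t):=\|v^i_j(t)-f_j(t)\|$ and $M(t):=\max_i e_i(t)\le1$. We have $e_j(t)=0$. The vector that agent $k$ contributes to \eqref{eq_v} is within $e_k(t)+1/t$ of $f_j(t+1)$, so
\begin{equation}\label{eq_e}
e_i(t+1)\le\sum_k w^i_{j,k}(t)\,e_k(t)+\frac1t\qquad(i\ne j).
\end{equation}
Fix $s\ge1$, and for $t\ge s$ define the slack
\begin{equation*}
y_i(t):=M(s)+\frac{t-s}{s}-e_i(t).
\end{equation*}
Then $y_i(s)\ge0$ and $y_j(t)\ge M(s)$, while \eqref{eq_e} gives $y_i(t+1)\ge\sum_k w^i_{j,k}(t)y_k(t)$ for $i\ne j$. Thus all slacks are nonnegative, and
\begin{equation*}
y_i(t+1)\ge\eta\,y_k(t)\quad\text{for }i\ne j,\ k\in\N(i,t)\cup\{i\}.
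\end{equation*}
It follows that the set $S(t):=\{i: y_i(t)\ge\eta^{t-s}M(s)\}$ contains $j$, and that $S(t+1)$ contains $S(t)$ and all its neighbors at time $t$. If $S(t)\ne\N$, some edge of $\E(\infty)$ leaves $S(t)$ and is available within $T$ rounds, so $S(t+T)$ is strictly larger. Hence $S(s+B)=\N$, which says that
\begin{equation*}
M(s+B)\le(1-\eta^B)M(s)+B/s.
\end{equation*}
Multiplying by $s$ and adding $BM(s+B)\le B$ yields
\begin{equation*}
(s+B)M(s+B)\le(1-\eta^B)\,sM(s)+2B.
\end{equation*}
Since $tM(t)\le B$ for $t\le B$, induction gives $tM(t)\le2B\eta^{-B}$ for all $t$.
\end{myproof}

\subsection{Convergence to Nash Equilibria}

\begin{theorem}\label{thm}
Let Assumptions \ref{as_conn}--\ref{as_mu} hold. Suppose that $u$ is bounded or, more generally, that the expectations in \eqref{eq_payoffs} are finite and \eqref{eq_payoffs} holds. Then every run of Algorithm \ref{alg} satisfies
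\begin{equation}\label{eq_main}
\lim_{t\to\infty}\ \min_{\sigma^*\in K(\mu)}\|f(t)-\sigma^*\|=0.
\end{equation}
\end{theorem}

\begin{myproof}
Write $U_t:=U(f(t))$ and $g_t:=g(f(t))$. By \eqref{eq_payoffs} and Proposition \ref{prop}, the function maximized in \eqref{eq_br} differs from $U(\,\cdot\,,f_{-i}(t))$ by $o(1)$. Therefore
\begin{equation*}
U(a_i(t),f_{-i}(t))=\max_{a_i\in A_i}U(a_i,f_{-i}(t))+o(1).
\end{equation*}
Substituting \eqref{eq_f} into the multilinear function $U$, we get
\begin{align}
U_{t+1}-U_t&=\frac1t\sum_{i\in\N}\big(U(a_i(t),f_{-i}(t))-U_t\big)+O(t^{-2})\nonumber\\
&=\frac{g_t-\epsilon_t}{t},\qquad\text{where }\epsilon_t\to0.\label{eq_drift}
\end{align}

\emph{The sequence $U_t$ converges.} Otherwise, by Lemma \ref{lem_values}, we can choose $c\notin U(K(\mu))$ with $\liminf U_t<c<\limsup U_t$. There are then infinitely many $t$ with
\begin{equation*}
U_{t+1}<c\le U_t.
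\end{equation*}
At these times \eqref{eq_drift} gives $0\le g_t<\epsilon_t$ and $0\le U_t-c<\epsilon_t/t$. A limit point $\sigma$ of $f(t)$ along these times thus has $g(\sigma)=0$ and $U(\sigma)=c$, contrary to the choice of $c$.

\emph{The sequence $g_t$ tends to zero.} Let $\lambda$ be a Lipschitz constant of $g$. Fix $h>0$ and put $t':=\lfloor(1+h)t\rfloor$. For $t\le s\le t'$ we have $\|f(s)-f(t)\|\le h$, and so $g_s\ge g_t-\lambda h$. Summing \eqref{eq_drift} over these $s$ gives
\begin{equation*}
U_{t'+1}-U_t\ge\Big(g_t-\lambda h-\sup_{s\ge t}|\epsilon_s|\Big)\sum_{s=t}^{t'}\frac1s.
\end{equation*}
As $t\to\infty$, the left side tends to $0$ and the sum on the right tends to $\log(1+h)>0$. Hence $\limsup g_t\le\lambda h$. Since $h$ is arbitrary, $g_t\to0$.

Every limit point of $f(t)$ therefore lies in $K(\mu)$, and \eqref{eq_main} follows from the compactness of $\Sigma$.
\end{myproof}

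\section{Example}\label{sec_example}

No bound on $u$ is stated in \cite{AE}, but Assumptions \ref{as_conn}--\ref{as_mu} alone do not imply \eqref{eq_main}. Let $\Theta=\{0,1,2,\dots\}$, $A_1=\{0,1\}$ and $u(a,\theta)=a_1(\theta-1)$. With $\delta_\theta$ denoting the point mass at $\theta$, give every agent the belief
\begin{equation*}
\mu_i(t)=\Big(1-\frac1t\Big)\delta_0+\frac1t\,\delta_{2t}.
\end{equation*}
Its total variation distance from $\mu=\delta_0$ is $1/t$. Since $u(a;\mu_1(t))=a_1$, agent 1 always plays $1$, on any network. However, $u(a;\mu)=-a_1$, so agent 1 plays $0$ in every NE of $\Gamma(\mu)$. The condition on $u$ in Theorem \ref{thm} serves only to exclude this situation, in which the agents' payoffs do not tend to those of $\Gamma(\mu)$.

\section{Conclusion}

We gave a direct proof that D-FP approaches the NE of the limiting game under Assumptions \ref{as_conn}--\ref{as_mu}, for any common objective that is bounded or whose expectations converge. The network enters through a single contraction estimate, which bounds the estimation error by $O(1/t)$. The rest of the proof needs only that the errors vanish, since the countability of equilibrium payoffs takes the place of a rate.

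\section*{Appendix}

A \emph{derivation} on a subfield $L$ of $\R$ is an additive map $D:L\to\R$ with $D(xy)=xD(y)+yD(x)$. In particular, $D(0)=D(1)=0$. It is a textbook fact that a derivation on $L$ extends to $L(\alpha)$ for any $\alpha\in\R$ \cite[Ch.~VIII, \S5]{Lang}. We recall the proof after the lemma.

\begin{lemma}\label{lem_values}
In a finite game with common payoff $U$, the set of payoffs of mixed Nash equilibria is at most countable.
\end{lemma}

\begin{myproof}
The field $F$ generated by the numbers $U(a)$, $a\in A$, is countable, so only countably many reals are algebraic over it. We show that the payoff $c=U(\sigma)$ of any NE $\sigma$ is one of them.

If not, $F(c)$ is a field of rational functions in $c$, and formal differentiation is a derivation $D$ on it with $D=0$ on $F$ and $D(c)=1$. Extend $D$ by adjoining the finitely many numbers $\sigma_i(a_i)$. The product rule, applied to $c=\sum_a U(a)\prod_i\sigma_i(a_i)$, gives
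\begin{equation*}
1=D(c)=\sum_{i\in\N}\sum_{a_i\in A_i}U(a_i,\sigma_{-i})\,D(\sigma_i(a_i)).
\end{equation*}
If $\sigma_i(a_i)=0$, then $D(\sigma_i(a_i))=0$. If $\sigma_i(a_i)>0$, then $U(a_i,\sigma_{-i})=c$, because $\sigma$ is an NE. The right side therefore equals
\begin{equation*}
c\sum_{i\in\N}D\Big(\sum_{a_i\in A_i}\sigma_i(a_i)\Big)=c\,n\,D(1)=0,
\end{equation*}
a contradiction.
\end{myproof}

\subsection*{Extending a Derivation}

Let $D$ be a derivation on $L$ and let $\alpha\in\R$. For a real number $\beta$ and a polynomial $q=\sum_k q_kX^k\in L[X]$, put
\begin{equation*}
\widetilde D(q):=\sum_k D(q_k)\alpha^k+\beta\,q'(\alpha).
\end{equation*}
This map is additive, and $\widetilde D(qr)=q(\alpha)\widetilde D(r)+r(\alpha)\widetilde D(q)$. If $\alpha$ is transcendental over $L$, take $\beta=0$. Otherwise its minimal polynomial $p$ has $p'(\alpha)\ne0$, since $p'$ is nonzero and of lower degree. We can then choose $\beta$ so that $\widetilde D(p)=0$, and $\widetilde D$ vanishes on all multiples of $p$. In both cases $\widetilde D(q)$ depends only on $q(\alpha)$. This extends $D$ to the ring $L[\alpha]$, and the quotient rule extends it to $L(\alpha)$.

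\end{document}
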